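\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\labelenumi}{\alph{enumi})}

\title{A Strongly Stabilizable Riesz-spectral System\\ That Cannot Be Stabilized at a Finite Bit Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wakaiki proved that a strongly stabilizing feedback for a single-input Riesz-spectral system survives fast sampling under six hypotheses, the first of which is a sector condition on the open-loop eigenvalues. We ask whether a better digital controller can make up for the absence of this condition. We construct a system with a compact diagonal generator that satisfies the other five hypotheses, but whose unstable eigenvalues have real parts with infinite sum. No deterministic controller with a finite bit rate keeps all its trajectories from the unit ball bounded. Nor is the closed loop power bounded for any linear time-invariant controller with a Hilbert state space that reads only periodic samples of the feedback signal, whatever the period and the hold. We also determine the worst-case cost. Under the five hypotheses, the unit ball can be strongly stabilized with $o(t\log\log t)$ bits up to time $t$, and no single function of order $o(t\log\log t)$ suffices for all such systems.
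\end{abstract}

\section{Introduction}
Let $A$ generate a strongly continuous semigroup $(T(t))_{t\ge0}$ on a complex Hilbert space $X$. For $b,f\in X$, put $Bu:=bu$ and $Fx:=\langle x,f\rangle$. We study the system
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t),\quad t\ge0;\qquad x(0)=x^0,
\end{equation}
when the feedback $u=Fx$ is strongly stabilizing, that is, when the semigroup $(T_{BF}(t))_{t\ge0}$ generated by $A+BF$ tends to zero strongly. The simplest digital version of this feedback is
\begin{equation}\label{eq:zoh}
u(t)=Fx(k\tau),\qquad k\tau\le t<(k+1)\tau .
\end{equation}
If \eqref{eq:zoh} fails, one may try a digital filter, a better hold, or a nonlinear coding scheme. Our question is whether such remedies always exist.

Exponential stability survives \eqref{eq:zoh} for small $\tau$ in wide classes of systems \cite{LRT,RT06}, although not in all \cite{RT02}. The corresponding problem for strong stability was raised in \cite{RTopen}. Wakaiki \cite{W21} gave a positive answer for Riesz-spectral generators whose eigenvalues accumulate at the origin, under the conditions (A1)--(A6) recalled in Section~\ref{sec:setting}. Condition (A1) confines all but finitely many eigenvalues near the imaginary axis to a sector. The sequel \cite{W23} lets the eigenvalues approach the axis at infinity. Both papers allow only finitely many unstable eigenvalues. On the negative side, Baloul et al.\ \cite{Baloul} recently found a system with an unbounded generator for which no triggering rule with a uniform dwell time gives bounded trajectories. Like \cite{RT02}, that result concerns a given feedback law followed by a zero-order hold.

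For arbitrary controllers, the classical obstruction is the data-rate theorem: the bit rate must be at least proportional to the sum of the real parts of the unstable eigenvalues \cite{NE,TM,CK}. Hoock \cite{Hoock} extended the entropy formula to infinite-dimensional systems with a finite-dimensional unstable part. Diagonal systems with infinitely many unstable eigenvalues can be strongly stabilized by making the closed loop diagonalizable \cite{BC}, but on a Hilbert space this forces the sum to be finite; see Remark~\ref{rem:contraction}.

We show that the sum can be infinite under (A2)--(A6), even when $A$ is compact and diagonal and $b,f$ lie in the range of every power of $A$. For our example no finite bit rate is enough. Moreover, even with exact arithmetic, no linear time-invariant controller with a Hilbert state space stabilizes it from the samples $Fx(k\tau)$, for any $\tau>0$. Thus (A1) cannot be deleted from the theorem of \cite{W21}, even if \eqref{eq:zoh} is replaced by either of these much larger classes of controllers. We also prove that the example is extremal. Under (A2) and (A4), an average rate of $o(\log\log t)$ bits per unit time is sufficient. For any prescribed function of that order, the example can be arranged to need more along a sequence of times.

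Section~\ref{sec:setting} defines the controllers and states the results. The example is built in Section~\ref{sec:construction}. Linear sampled-data controllers are treated in Section~\ref{sec:zeros} and bit rates in Section~\ref{sec:bits}. Section~\ref{sec:conclusion} lists what remains open.

\subsection*{Notation and terminology}
We write $\C_0$ for the open right half-plane and call an eigenvalue \emph{unstable} if it lies in $\C_0$. The symbols $\sigma(A)$, $\sigma_p(A)$, $\rho(A)$, and $R(\lambda,A)=(\lambda-A)^{-1}$ have their usual meanings. The closed unit ball of $X$ is $\mathcal B$, the Hilbert--Schmidt norm is $\|\cdot\|_{\rm HS}$, and $|E|$ is the Lebesgue measure of $E\subset\R$. The relation $a\lesssim a'$ means $a\le Ca'$; each section specifies what $C$ may depend on. An operator $\Delta$ is \emph{power bounded} if $\sup_k\|\Delta^k\|<\infty$. Solutions of \eqref{eq:plant} are mild solutions.

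\section{Digital control of Riesz-spectral systems}\label{sec:setting}
Throughout, $A$ is a \emph{Riesz-spectral operator}: it is closed, its eigenvalues $\lambda_n$ are simple and have finitely many accumulation points, and its eigenvectors $\phi_n$ form a Riesz basis. We denote the biorthogonal basis by $(\psi_n)$ and set
\[
H(\varepsilon):=\sum_{\re\lambda_n\ge\varepsilon}\re\lambda_n,\qquad\varepsilon>0 .
\]

We consider two classes of controllers. In the first, information is measured by counting input functions, as in \cite{CK}.

\begin{definition}
A \emph{coded controller} is any map that assigns to each $x^0\in\mathcal B$ an input $u(\cdot\,;x^0)\in L^1_{\rm loc}[0,\infty)$. Its \emph{bit count} is
\[
\beta(t):=\log_2\#\big\{u(\cdot\,;x^0)|_{[0,t]}:x^0\in\mathcal B\big\}\in[0,\infty].
\]
It is \emph{bounding} if $\sup_t\|x(t)\|<\infty$ for each $x^0\in\mathcal B$. It is \emph{stabilizing} if this bound is uniform in $x^0\in\mathcal B$ and every such trajectory tends to zero.
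\end{definition}

Suppose that a deterministic decoder has received one of at most $2^m$ possible message histories by time $t$. Then $\beta(t)\le m$, whatever the sensors, sampling instants, memory, and hold. A finite bit rate therefore implies $\beta(t)=O(t)$.

\begin{definition}
A \emph{linear sampled-data controller} with period $\tau>0$ consists of a Hilbert space $Z$, bounded operators $A_c:Z\to Z$ and $C_c:Z\to L^2(0,\tau)$, and elements $b_c\in Z$, $d_c\in L^2(0,\tau)$. It acts by
\begin{equation}\label{eq:controller}
y_k=Fx(k\tau),\qquad \xi_{k+1}=A_c\xi_k+b_cy_k,\qquad u(k\tau+\cdot)=C_c\xi_k+d_cy_k\ \text{ on }(0,\tau).
\end{equation}
The \emph{closed-loop operator} $\Delta$ on $X\times Z$ maps $(x(k\tau),\xi_k)$ to $(x((k+1)\tau),\xi_{k+1})$.
\end{definition}

The choice $Z=\{0\}$, $d_c=1$ gives \eqref{eq:zoh}. If $\Delta$ is not power bounded, then some closed-loop trajectory is unbounded, by the uniform boundedness principle.

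\subsection{Basic facts on embeddings and coverings}
We use Carleson's embedding theorem \cite[Chapter~II]{Garnett} in its dual form, applied to each side of a line.

\begin{theorem}\label{thm:carleson}
Let $\mu$ be a finite positive measure whose support is a compact subset of $\C$ disjoint from a line $\mathcal L$. If $\mu\{z:|z-\lambda|<r\}\le\kappa r$ for all $\lambda\in\mathcal L$ and $r>0$, then, with an absolute constant $C$,
\[
\int_{\mathcal L}\left|\int\frac{g(z)\,d\mu(z)}{\lambda-z}\right|^2|d\lambda|\le C\kappa\|g\|^2_{L^2(\mu)}\qquad\forall g\in L^2(\mu).
\]
\end{theorem}

The next two covering estimates are also standard.

\begin{lemma}\label{lem:cover}
Let $Y$ be a Hilbert space and $\varepsilon>0$. The following hold with an absolute constant $C$.
\begin{enumerate}
\item Let $V$ be a compact operator from $Y$ to a Hilbert space, with singular values $s_k$. The unit ball of $Y$ is covered by at most $\exp\big(C\sum_{s_k>\varepsilon}\log(1+s_k^2/\varepsilon^2)\big)$ balls of radius $2\varepsilon$ for the seminorm $p(y)=\|Vy\|$.
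\item Let $L\ge2$, and let $V_1,\dots,V_L:Y\to X$ satisfy $\|V_k\|_{\rm HS}\le a$. The unit ball of $Y$ is covered by at most $\exp(Ca^2\varepsilon^{-2}\log L)$ balls of radius $2\varepsilon$ for the seminorm $p(y)=\max_k\|V_ky\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $p\le\varepsilon\|\cdot\|$ on the orthogonal complement of a finite-dimensional subspace $Y_0$. It suffices to cover the unit ball of $Y_0$ with radius $\varepsilon$. In a), let $Y_0$ correspond to the values $s_k>\varepsilon$; comparing volumes gives the bound $\prod_{s_k>\varepsilon}(3s_k/\varepsilon)^2$. In b), the dual Sudakov inequality \cite{PT}, \cite[Section~3.3]{LT} bounds the covering number by $\exp(C(\mathbb Ep(\zeta))^2/\varepsilon^2)$, where $\zeta$ is a standard Gaussian vector in the real Euclidean space $Y_0$. Each $\|V_k\zeta\|$ has mean at most $\sqrt2a$ and is $a$-Lipschitz in $\zeta$. Gaussian concentration gives $\mathbb Ep(\zeta)\le Ca\sqrt{\log L}$.
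\end{proof}

\subsection{Main results}
The hypotheses of \cite{W21} are the following.
\begin{itemize}
\item[(A1)] For some $\alpha_0>0$ and $\delta_0\in(0,\pi/2]$, only finitely many $\lambda_n$ satisfy both $\re\lambda_n>-\alpha_0$ and $|\arg\lambda_n|<\pi/2+\delta_0$.
\item[(A2)] No $\lambda_n$ lies on $i\R$.
\item[(A3)] The closure of $\{\lambda_n\}$ contains $0$.
\item[(A4)] $A+BF$ generates a uniformly bounded semigroup, $\sigma(A+BF)\cap i\R=\{0\}$, $0\notin\sigma_p(A+BF)$, and $\sup_{|\omega|>1}\|R(i\omega,A+BF)\|<\infty$.
\item[(A5)] $b\in\ran A$.
\item[(A6)] $FA^{-1}b\ne-1$.
\end{itemize}
By the Arendt--Batty--Lyubich--V\~u theorem \cite{AB,LV}, (A4) makes $(T_{BF}(t))_{t\ge0}$ strongly stable. The main theorem of \cite{W21} says that under (A1)--(A6) the controller \eqref{eq:zoh} is strongly stabilizing for all small $\tau$. Our first result describes what can happen without (A1).

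\begin{theorem}\label{thm:main}
Let $\chi:(0,\infty)\to(0,\infty)$ satisfy $\chi(t)=o(\log\log t)$ as $t\to\infty$. There exist a compact diagonal Riesz-spectral operator $A$ on $\ell^2$ and vectors $b,f\in\bigcap_k\ran A^k$ such that {\rm(A2)--(A6)} and the following statements hold.
\begin{enumerate}
\item $\sum_{\re\lambda_n>0}\re\lambda_n=\infty$.
\item For every $\tau>0$ and every controller \eqref{eq:controller}, the operator $\Delta$ is not power bounded.
\item Every bounding coded controller satisfies
\[
\lim_{t\to\infty}\frac{\beta(t)}t=\infty,\qquad\limsup_{t\to\infty}\frac{\beta(t)}{t\chi(t)}=\infty .
\]
\end{enumerate}
\end{theorem}

The second result shows that c) is best possible.

\begin{theorem}\label{thm:upper}
Every Riesz-spectral system satisfying {\rm(A2)} and {\rm(A4)} has a stabilizing coded controller with $\beta(t)=o(t\log\log t)$.
\end{theorem}

\section{Construction of the system}\label{sec:construction}
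The core of the construction is a family of finite-dimensional systems in which the unstable part grows while the norms and the closed-loop bound stay fixed. Implied constants in this section are absolute unless stated otherwise. In particular, they do not depend on $n$.

\begin{theorem}\label{thm:block}
There are constants $C_0,n_0$ with the following property. For every integer $n\ge n_0$, there exist a normal operator $A$ on a finite-dimensional Hilbert space, with simple eigenvalues off $i\R$, and vectors $b,f$ such that
\begin{enumerate}
\item $\|A\|,\|b\|^2,\|f\|^2\le C_0$;
\item $A+BF$ is Hurwitz and $\sup_{t\ge0}\|e^{t(A+BF)}\|\le C_0$;
\item the unstable eigenvalues of $A$ satisfy $\exp(-e^{7n})\le\re\lambda\le1/100$ and $0\le\im\lambda\le1$, and their real parts sum to at least $0.9n$.
\end{enumerate}
\end{theorem}

We shall prescribe the sensitivity function $S=(1-FR(\cdot,A)b)^{-1}$ and then realize it. Its zeros form $n$ generations, each with total real part close to $1$. Each generation multiplies $|S|$ by a constant, so the residues of $1/S$ decrease geometrically and $b,f$ stay bounded. To keep the semigroup bounded, we divide the generations among the nodes of a tree and give the nodes separate time scales, in depth-first order.

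\subsection{A tree of frequency sets}
Put $\gamma:=e^{2\pi}$, $K:=2^{10}$, and $Q:=K^n$, where $n$ is large. Note that $\gamma<K<\gamma^2$ and $\log K<7$. Take the rooted $K$-ary tree with depths $0,\dots,n-1$. Number its nodes $1,\dots,N$ in depth-first order, so that every node is immediately followed by all its descendants. Then $N<Q$. We write $d(j)$ for the depth of $j$, and $j\prec k$ if $j$ is a proper ancestor of $k$. Set $\ell_j:=Q^{-3j}$.

We define sets $E_j$, each a finite union of closed intervals with endpoints in $\ell_j\mathbb Z$. The intervals $[m\ell_j,(m+1)\ell_j]\subset E_j$ are the \emph{cells} of $j$. Let $E_1:=[0,1]$. Given $E_j$, discard the first $Q$ and the last $Q$ cells of each component. Cut each remaining cell into $K$ equal parts, and shorten every part by $\ell_j/Q$ at both ends. The union of the $m$th shortened parts is the set of the $m$th child of $j$.

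The sets of different children of a node $a$ are at least $2\ell_a/Q$ apart, and so are different components of one such set. Hence the components of $E_j$ are at least $Q\ell_j$ apart, and for $j<k$,
\begin{equation}\label{eq:sep}
\dist(E_k,\R\setminus E_j)\ge Q\ell_j\ \text{ if }j\prec k,\qquad\dist(E_k,E_j)\ge Q\ell_j\ \text{ otherwise}.
\end{equation}
In particular, sets of equal depth are disjoint. By induction,
\begin{equation}\label{eq:density}
|E_k\cap J|\le K^{d(j)-d(k)}|J|\quad\text{if $j\preceq k$ and $J$ is a component of $E_j$}.
\end{equation}
Every component has at least $Q^3/(2K)$ cells. Thus the children of $j$ retain at least the fraction $(1-4K/Q^2)(1-2K/Q)\ge1-3K/Q$ of $E_j$. For large $n$ it follows that
\begin{equation}\label{eq:total}
\sum_j|E_j|\ge n(1-3K/Q)^n\ge0.9n,\qquad\log(1/\ell_N)\le3Q\log Q\le e^{7n}.
\end{equation}

\subsection{The sensitivity function}
Let $\omega_I$ be the midpoint of a cell $I$, and put $z_I:=|I|+i\omega_I$. Define
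\[
\Phi(z):=\frac{z-1}{z+1}\exp\left(\int_{-1/2}^{1/2}\frac{2\,ds}{z+1-is}\right),\qquad S(\lambda):=\prod_I\Phi\left(\frac{\lambda-i\omega_I}{|I|}\right),
\]
where the product runs over the cells of all nodes. The function $S$ is holomorphic off the sets $-\ell_j+iE_j$ and equals $1$ at infinity. Its zeros are the points $z_I$, and they are simple. Call $\lambda$ \emph{regular} if, for every $j$, its distance from $-\ell_j+iE_j$ and from the zeros belonging to $j$ is at least $\ell_j/4$.

The contribution of node $j$ to $\log|S(i\omega)|$ is
\[
U_j(\omega):=\int_{E_j}\frac{2\ell_j\,ds}{\ell_j^2+(\omega-s)^2}.
\]
It satisfies
\begin{equation}\label{eq:U}
0\le U_j\le2\pi,\qquad|U_j'|\le\frac4{\ell_j},\qquad|U_j(\omega)-2\pi\mathbf 1_{E_j}(\omega)|\le\frac{4\ell_j}{\dist(\omega,\partial E_j)}.
\end{equation}

\begin{lemma}\label{lem:S}
For every regular point $\lambda=\alpha+i\omega$,
\begin{equation}\label{eq:logS}
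\log|S(\lambda)|=\sum_{j:\,\ell_j\ge|\alpha|}U_j(\omega)+O(1),\qquad|S(\lambda)|\lesssim Q.
\end{equation}
Moreover, if $s\in E_k$ and $m\le k$, then
\begin{equation}\label{eq:count}
\sum_{j<m}U_j(s)=2\pi\,\#\{j<m:j\prec k\}+O(1).
\end{equation}
\end{lemma}
\begin{proof}
The terms of order $1/z$ in $\log\Phi$ cancel at infinity. Hence $\big|\log|\Phi(z)|\big|\lesssim(1+|z|^2)^{-1}$ at distance at least $1/4$ from the zero and the singular segment of $\Phi$. The same bound holds for $|\Phi'/\Phi|$ on $|\re z|\le1/2$. Summing over the cells of $j$, we see that the contribution $h_j$ of this node to $\log|S|$ satisfies
\[
|h_j(\lambda)|\lesssim\min\{1,\ell_j/|\alpha|\},\qquad|h_j(\lambda)-U_j(\omega)|\lesssim|\alpha|/\ell_j .
\]
Use the first bound when $\ell_j<|\alpha|$ and the second otherwise. The errors form two geometric series, which proves the first part of \eqref{eq:logS}.

Let $k$ be the last node with $\dist(\omega,E_k)\le Q\ell_k/2$, if there is one. By \eqref{eq:sep}, every node $j$ other than $k$ and its ancestors has $\dist(\omega,E_j)\ge Q\ell_j/2$, and hence $U_j(\omega)\le8/Q$. Since $N<Q$, we obtain $|S(\lambda)|\lesssim\gamma^n\le Q$. Finally, \eqref{eq:count} follows from \eqref{eq:sep}, \eqref{eq:U}, and $N<Q$.
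\end{proof}

Let $\Gamma_j$ be the positively oriented boundary of the $(\ell_j/4)$-neighborhood of $-\ell_j+iE_j$. The curves $\Gamma_j$ and the circles $|z-z_I|=|I|/4$ bound disjoint regions and consist of regular points. On those belonging to $j$, we have $3\ell_j/4\le|\re z|\le5\ell_j/4$ and $\dist(\im z,E_j)\le\ell_j/4$. Lemma~\ref{lem:S} and the Lipschitz bound in \eqref{eq:U} give $|1/S|\lesssim\gamma^{-d(j)}$ there.

Let $c_I\ne0$ be the residue of $-1/S$ at $z_I$. Let $\nu$ be the complex measure that has mass $c_I$ at each $z_I$ and equals $-dz/(2\pi iS(z))$ on each $\Gamma_j$. Cauchy's formula yields
\begin{equation}\label{eq:cauchy}
1-\frac1{S(\lambda)}=\int\frac{d\nu(z)}{\lambda-z}\qquad\forall\lambda\in\overline{\C_0}\setminus\{z_I\}.
\end{equation}
Assign $z_I$ to $I$, and assign each $z\in\Gamma_j$ to a cell of $j$ nearest to $\im z$. This splits the total variation as
\begin{equation}\label{eq:mass}
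\mu:=|\nu|=\sum_I\mu_I,\qquad\mu_I(\C)\lesssim\gamma^{-d(j)}|I|\ \text{ for every cell $I$ of $j$}.
\end{equation}
Since sets of equal depth are disjoint subsets of $[0,1]$, we have $\mu(\C)\lesssim1$.

\subsection{Boundedness of the closed loop}
Call $\alpha>0$ \emph{admissible} if it lies in none of the disjoint intervals $(\ell_j/2,2\ell_j)$. Every interval $[a,4a]$ with $a>0$ contains an admissible number. For admissible $\alpha$, each point $\lambda=\alpha+i\omega$ is regular, and
\begin{equation}\label{eq:dist}
|\lambda-z|\gtrsim\alpha+|I|+|\omega-s|\qquad\forall z\in\supp\mu_I,\ \forall s\in I .
\end{equation}

\begin{lemma}\label{lem:weight}
Let $\alpha$ be admissible and $g\in L^2(\mu)$. With $\lambda=\alpha+i\omega$, define
\[
v(\omega):=\int\frac{g(z)\,d\mu(z)}{\lambda-z},\qquad W(\omega):=\alpha|S(\lambda)|^2\int\frac{d\mu(z)}{|\lambda-z|^2}.
\]
Then $\int_\R W|v|^2d\omega\lesssim\|g\|^2_{L^2(\mu)}$.
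\end{lemma}
\begin{proof}
Step~1 shows that $W$ is large only along one branch of the tree. Steps~2 and~3 show that $v$ cannot concentrate on that branch.

\emph{Step 1:} Let $j_*$ be the first node with $\ell_{j_*}<Q^2\alpha$. Let $a_0\prec\dots\prec a_{m-1}$ be its proper ancestors, and put $D_p:=E_{a_p}$. If there is no such node, set $j_*:=N+1$ and $m:=0$. We claim that
\begin{equation}\label{eq:W}
W\lesssim1+\sum_{p<m}\gamma^p\mathbf 1_{D_p}.
\end{equation}
Put $V:=\sum_{j<j_*}U_j$. We have $\ell_j\ge Q^2\alpha$ for $j<j_*$ and $\ell_j<\alpha$ for $j>j_*$. Therefore $\log|S(\lambda)|=V(\omega)+O(1)$ and $|V'|\lesssim(Q^2\alpha)^{-1}$. Put also $w:=\sum_{j\ge j_*}\gamma^{-d(j)}\mathbf 1_{E_j}\le2$. By \eqref{eq:mass} and \eqref{eq:dist},
\[
\alpha\int\frac{d\mu(z)}{|\lambda-z|^2}\lesssim\sum_{j<j_*}\frac\alpha{\ell_j}+\int_\R\frac{\alpha w(s)\,ds}{(\alpha+|\omega-s|)^2}\lesssim Q^{-2}+\sup_{|s-\omega|\le Q^2\alpha}w(s).
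\]
The term $Q^{-2}$ contributes $O(1)$ to $W$ by \eqref{eq:logS}.

Suppose that $|s-\omega|\le Q^2\alpha$ and $w(s)>0$. Let $k\ge j_*$ be the first node with $s\in E_k$. The other nodes contributing to $w(s)$ descend from $k$, so $w(s)\lesssim\gamma^{-d(k)}$. All proper ancestors of $k$ precede $j_*$. Hence \eqref{eq:count} gives $V(\omega)=V(s)+O(1)=2\pi d(k)+O(1)$, and
\[
|S(\lambda)|^2w(s)\lesssim\gamma^{d(k)}.
\]
This is enough if $d(k)=0$. Let $d(k)=p+1$, and let $a$ be the parent of $k$. Since $a<j_*\le k$, the depth-first order implies $a\prec j_*$, that is, $a=a_p$. By \eqref{eq:sep}, $\dist(s,\R\setminus D_p)\ge Q\ell_a\ge Q^3\alpha$. Thus $\omega\in D_p$, and \eqref{eq:W} follows.

\emph{Step 2:} Let $\mu^q$ be the sum of the $\mu_I$ over the cells of depth $q$. Write $v=\sum_qv_q$ accordingly, and put $g_q:=\|g\|_{L^2(\mu^q)}$. If $\supp\mu_I$ meets the disc of radius $r$ about $\lambda$, then $I\subset[\omega-Cr,\omega+Cr]$ by \eqref{eq:dist}. Cells of equal depth do not overlap, so
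\begin{equation}\label{eq:growth}
\mu^q\{z:|z-\lambda|<r\}\lesssim\gamma^{-q}r .
\end{equation}
Theorem~\ref{thm:carleson} gives
\begin{equation}\label{eq:vq}
\int_\R|v_q|^2d\omega\lesssim\gamma^{-q}g_q^2,\qquad\text{and hence}\qquad\int_\R|v|^2d\omega\lesssim\|g\|^2 .
\end{equation}

\emph{Step 3:} Let $q<p<m$ and $\ell:=\ell_{a_q}$. For $\omega\in D_{q+1}$ and $z\in\supp\mu^q$, we have $|\lambda-z|\gtrsim\ell$. Indeed, we apply \eqref{eq:dist}, noting that a cell of depth $q$ either has length $\ell$ or lies outside $D_q$, at distance at least $Q\ell$ from $\omega$. Together with \eqref{eq:growth}, this yields
\[
\int\frac{d\mu^q(z)}{|\lambda-z|^2}\lesssim\frac{\gamma^{-q}}\ell,\qquad\int_{D_{q+1}}\frac{d\omega}{|\lambda-z|^2}\lesssim\frac1\ell .
\]
By the Cauchy--Schwarz inequality, $\int_{D_{q+1}}|v_q'|^2d\omega\lesssim\ell^{-2}\gamma^{-q}g_q^2$. The components $J$ of $D_{q+1}$ have length at most $\ell$, so
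\[
\sum_J|J|\sup_J|v_q|^2\le2\int_{D_{q+1}}\big(|v_q|^2+\ell^2|v_q'|^2\big)d\omega\lesssim\gamma^{-q}g_q^2 .
\]
Since $|D_p\cap J|\le K^{q+1-p}|J|$ by \eqref{eq:density}, we conclude that
\[
\gamma^p\int_{D_p}|v_q|^2d\omega\lesssim(\gamma/K)^{|p-q|}g_q^2 .
\]
For $q\ge p$, the same estimate follows from \eqref{eq:vq} and $K<\gamma^2$. As $\gamma<K$, the triangle inequality and Young's convolution inequality give
\[
\sum_{p<m}\gamma^p\int_{D_p}|v|^2d\omega\lesssim\sum_p\Big(\sum_q(\gamma/K)^{|p-q|/2}g_q\Big)^2\lesssim\|g\|^2 .
\]
Combining this with \eqref{eq:W} and \eqref{eq:vq} proves the lemma.
\end{proof}

We pass from this estimate to the semigroup by the argument of Gomilko \cite{Gomilko} and Shi and Feng \cite{SF}, whose discrete form is used in \cite{W21}.

\begin{proof}[Proof of Theorem~\ref{thm:block}]
On $L^2(\mu)$, let $A$ be multiplication by $z$, let $b:=1$, and let $f:=\overline{d\nu/d\mu}$. Then $|f|=1$, $Fx=\int x\,d\nu$, and a) holds. Put $\mathcal A:=A+BF$. By \eqref{eq:cauchy}, every $\lambda\in\overline{\C_0}\setminus\{z_I\}$ belongs to $\rho(\mathcal A)$, and
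\begin{equation}\label{eq:SMW}
R(\lambda,\mathcal A)=R(\lambda,A)+S(\lambda)R(\lambda,A)BFR(\lambda,A).
\end{equation}
The operator $z_I-\mathcal A$ is Fredholm of index zero. If $(z_I-A)x=bFx$, evaluation at the atom $z_I$ gives $Fx=0$. Then $x$ is supported at $z_I$, and $c_I\ne0$ forces $x=0$. Thus $\overline{\C_0}\subset\rho(\mathcal A)$, and the bounded operator $\mathcal A$ generates an exponentially stable semigroup.

Let $\alpha$ be admissible and $\lambda=\alpha+i\omega$. Apply \eqref{eq:dist} to the first term of \eqref{eq:SMW} and Lemma~\ref{lem:weight} to the second. Since $|b|=|f|=1$, the same argument works for the adjoint, and we obtain
\[
\alpha\int_\R\big(\|R(\lambda,\mathcal A)x\|^2+\|R(\lambda,\mathcal A)^*x\|^2\big)d\omega\lesssim\|x\|^2 .
\]
Choose $\alpha\in[1/t,4/t]$ in the inversion formula
\[
\langle e^{t\mathcal A}x,y\rangle=\frac1{2\pi t}\int_\R e^{\lambda t}\langle R(\lambda,\mathcal A)x,R(\lambda,\mathcal A)^*y\rangle\,d\omega .
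\]
This gives $\|e^{t\mathcal A}\|\lesssim1$ for all $t>0$.

It remains to discretize. Partition the curves $\Gamma_j$ into short arcs. On each arc, replace the multiplier $z$ by the midpoint of the arc, and replace the continuous function $f$ by its $\mu$-mean. The modified closed-loop operators converge to $\mathcal A$ in norm as the partition is refined. Fix $t_0$ with $\|e^{t_0\mathcal A}\|<1/2$. By uniform convergence on $[0,t_0]$, a fine partition preserves exponential stability and raises the semigroup bound by at most $1$. Finally, restrict the system to the finite-dimensional invariant subspace of functions that are constant on each arc. The unstable eigenvalues are the points $z_I$, so c) follows from \eqref{eq:total}.
\end{proof}

\subsection{Joining the blocks}
We connect the blocks in cascade and then remove the coupling by a similarity, in the manner of Friedrichs \cite{Friedrichs}.

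\begin{proof}[Construction for Theorem~\ref{thm:main} and proof of a)]
For $m\ge1$, put $\theta_m:=2^{-m}$ and $r_m:=c2^{-m^2}$, where $c\in(0,1)$ is a small constant. Choose integers $n_m\ge\max\{n_0,r_m^{-2}\}$ so large that $\varepsilon_m:=r_m\exp(-e^{7n_m})$ satisfies
\begin{equation}\label{eq:nm}
\log\log(\varepsilon_m^{-2})\le7n_m+2,\qquad\chi(\varepsilon_m^{-2})\le r_mn_m/m .
\end{equation}
This is possible because $\chi(t)=o(\log\log t)$. From the system $(A,b,f)$ of Theorem~\ref{thm:block} with $n=n_m$, acting on a space $X_m$, form
\[
A_m:=i\theta_m+r_mA,\qquad b_m:=\sqrt{r_m}\,b,\qquad f_m:=\sqrt{r_m}\,f .
\]
The closed-loop semigroup of this system is still bounded by $C_0$. The unstable eigenvalues of $A_m$ satisfy
\begin{equation}\label{eq:blockeig}
\varepsilon_m\le\re\lambda\le\frac{r_m}{100},\qquad\theta_m\le\im\lambda\le\theta_m+r_m,\qquad\sum\re\lambda\ge0.9r_mn_m .
\end{equation}

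From now on, let $X:=\bigoplus X_m\cong\ell^2$ and $A:=\bigoplus A_m$. Put $\tilde b:=(b_m)$ and $\tilde f:=(f_m)$. We take $c$ so small that $2C_0r_m\le\theta_m/8$ and $\|(b_m/\theta_m)\|\,\|\tilde f\|\le1/16$; this choice depends only on $C_0$. Then $A$ is compact and diagonal, its eigenvalues are simple, and (A2) and (A3) hold. Statement a) follows from \eqref{eq:blockeig} and $r_mn_m\ge1/r_m$.

Split $\langle\cdot,\tilde f\rangle\tilde b=P_-+P_0+P_+$ into its strictly lower, diagonal, and strictly upper block parts. Let $(D,P)$ be either $(A,-P_-)$ or $(A+P_0,P_+)$. We show that $D+P$ is similar to $D$ by solving
\begin{equation}\label{eq:sylvester}
YD-DY=P(1+Y)
\end{equation}
among the Hilbert--Schmidt operators with the same strictly triangular shape as $P$. The diagonal blocks satisfy $\|D_m-i\theta_m\|\le\theta_m/8$. Hence, for $m\ne k$, the map $Y_{mk}\mapsto Y_{mk}D_k-D_mY_{mk}$ has an inverse of norm at most $4/\theta_m$ for $\|\cdot\|_{\rm HS}$. The $m$th block row of $P$ has Hilbert--Schmidt norm at most $\|b_m\|\|\tilde f\|$. Thus \eqref{eq:sylvester} is a fixed point equation for a contraction with constant $1/4$. Its solution satisfies $\|Y\|_{\rm HS}\le1/3$, and its $m$th block row has norm $\lesssim\sqrt{r_m}/\theta_m$. By \eqref{eq:sylvester}, $(D+P)(1+Y)=(1+Y)D$.

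Let $Y$ be the solution for $(A,-P_-)$, and define
\[
b:=(1+Y)^{-1}\tilde b,\qquad f:=(1+Y)^*\tilde f .
\]
Then $A+BF=(1+Y)^{-1}(A+P_0+P_+)(1+Y)$ is similar to $A+P_0$. The latter is a compact direct sum of Hurwitz matrices whose semigroups are bounded by $C_0$, so (A4) holds.

We have $b=\tilde b-Yb$ and $f=\tilde f+Y^*\tilde f$, and $Y$ is lower triangular. Therefore the $m$th blocks of $b$ and $f$ have norm $\lesssim\sum_{k\ge m}\sqrt{r_k}/\theta_k$, which decays faster than every power of $\theta_m$. Since $\|A_m^{-1}\|\le2/\theta_m$, we obtain $b,f\in\bigcap_k\ran A^k$, and in particular (A5). If (A6) failed, $A^{-1}b$ would be a nonzero vector in the kernel of $A+BF$, contrary to (A4).
\end{proof}

\begin{remark}\label{rem:contraction}
Suppose that $A+BF'$ is dissipative in an equivalent inner product for some bounded functional $F'$. Taking the trace of its compression to the span of finitely many unstable eigenvectors shows that $H$ is bounded. Hence no bounded feedback makes the closed-loop semigroup of our example similar to a contraction semigroup. The first bounded semigroups lacking such a similarity are due to Foguel \cite{Foguel} and Packel \cite{Packel}. Foguel's use of lacunary time scales suggested the construction above.
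\end{remark}

\section{Zeros and sampling}\label{sec:zeros}
We now prove Theorem~\ref{thm:main}~b). A stabilizing sampled-data controller would produce a function with a double zero at every unstable eigenvalue, and the example has too many eigenvalues for that. Constants in this section may depend on the function, system, and controller under consideration.

Let $\mathcal E$ be the space of holomorphic functions $g$ on $\C_0$ such that
\[
|g(\alpha+i\omega)|\lesssim1+\frac1\alpha\quad(\alpha>0),\qquad\sup_{a\in\R}\int_a^{a+1}|g'(\alpha+i\omega)|\,d\omega\lesssim\frac1\alpha\quad(0<\alpha\le1).
\]
Conditions of this kind underlie the Besov calculi in \cite{Peller,BGT}. The next lemma is a local form of Jensen's inequality, akin to the zero estimates for Bloch functions in \cite{ACP}. Its constant $1/4$ will matter.

\begin{lemma}\label{lem:zeros}
Let $g\in\mathcal E\setminus\{0\}$. Let $J\subset[-1,1]$ be a closed interval of length $r\le1$, and let $0<\varepsilon\le r/100$. Then the zeros $z$ of $g$ with $\im z\in J$ and $\varepsilon\le\re z\le r/100$, counted with multiplicity, satisfy
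\[
\sum\re z\le\frac r4\log\log\frac1\varepsilon+C\log\frac2r,
\]
where $C$ depends only on $g$.
\end{lemma}
\begin{proof}
Put $\alpha_1:=\varepsilon/10$ and $\alpha_2:=r/100$. Let $J'$ be the interval of length $1.2r$ concentric with $J$. Integrating $g'$ horizontally, we see that $\int_a^{a+1}|g(\alpha_1+i\omega)|d\omega\lesssim\log(1/\varepsilon)$ for all $a$.

Let $\Theta(\lambda):=\prod(\lambda-z)/(\lambda-z^*)$, where $z$ runs over the zeros in question and $z^*:=2\alpha_1-\bar z$. The function $g/\Theta$ is bounded and holomorphic on $\re\lambda\ge\alpha_1$, and $|\Theta|=1$ on the boundary line. The Poisson formula gives
\[
|g(\lambda)|\lesssim|\Theta(\lambda)|\,r^{-1}\log(1/\varepsilon)\qquad\text{for }\lambda=\alpha_2+i\omega .
\]
For $s\in[\re z^*,\re z]$ we have $0\le\alpha_2-s\le r/50$. Therefore
\begin{align*}
\int_{J'}\log\left|\frac{\lambda-z^*}{\lambda-z}\right|d\omega
&=\int_{\re z^*}^{\re z}\int_{J'}\frac{(\alpha_2-s)\,d\omega\,ds}{(\alpha_2-s)^2+(\omega-\im z)^2}\\
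&\ge1.8\re z\cdot2\arctan5\ge4.8\re z .
\end{align*}
Consequently,
\begin{equation}\label{eq:jensen}
\int_{J'}\log|g(\alpha_2+i\omega)|\,d\omega\le-4.8\sum\re z+1.2r\log\log\frac1\varepsilon+C .
\end{equation}

For a lower bound, fix $\lambda_*$ with $\re\lambda_*>1$ and $g(\lambda_*)\ne0$. On $\re\lambda\ge\alpha_2$ we have $|g|\le M:=C/r$, where we may assume $M\ge1$. The value $\log|g(\lambda_*)/M|$ is at most the Poisson integral of the nonpositive function $\log|g/M|$ over the line $\re\lambda=\alpha_2$. The Poisson kernel is bounded below on $J'$, uniformly in $J$ and $r$. Hence the left-hand side of \eqref{eq:jensen} is at least $-C\log(2/r)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:closed}
Let a Riesz-spectral system satisfy {\rm(A4)}, and put $S(\lambda):=1+FR(\lambda,A+BF)b$.
\begin{enumerate}
\item $S\in\mathcal E$, and $S(\alpha)\to1$ as $\alpha\to\infty$.
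\item If $\lambda_n\in\rho(A+BF)$, then $c_n:=\langle b,\psi_n\rangle F\phi_n\ne0$, $S(\lambda_n)=0$, and $S'(\lambda_n)=-1/c_n$.
\item For every $\delta>0$, there is $c>0$ such that $\Omega:=\{\lambda:\re\lambda\ge-c,\ |\lambda|\ge\delta\}$ contains only finitely many $\lambda_n$.
\item $H(\varepsilon)=o(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $R(\lambda):=R(\lambda,A+BF)$.

a) We have $\|R(\lambda)\|\lesssim1/\re\lambda$ and $S'(\lambda)=-\langle R(\lambda)b,R(\lambda)^*f\rangle$. Plancherel's theorem and the Cauchy--Schwarz inequality give $\int_\R|S'(\alpha+i\omega)|d\omega\lesssim1/\alpha$.

b) The eigenvalue equations for $\phi_n$ and $\psi_n$ give
\[
\phi_n=-(F\phi_n)R(\lambda_n)b,\qquad\langle\cdot,\psi_n\rangle=-\langle b,\psi_n\rangle FR(\lambda_n).
\]
Thus $c_n\neq0$. Applying $F$ to the first identity gives $S(\lambda_n)=0$. Applying the second to the first gives $1=-c_nS'(\lambda_n)$.

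c) By (A4), the Neumann series, and the bound in a), $R$ exists and is bounded on $\Omega$ if $c$ is small. For $x\in D(A)$, we then have $R(\lambda)x=\lambda^{-1}(x+R(\lambda)(A+BF)x)\to0$ as $|\lambda|\to\infty$ in $\Omega$. By density, $S(\lambda)\to1$. As $\Omega$ is closed and connected, $S$ has finitely many zeros there, and b) applies.

d) Let $0<r\le1$. By c), all but finitely many unstable eigenvalues satisfy $|\lambda_n|<r/100$. Lemma~\ref{lem:zeros} with $g=S$ and $J=[-r/2,r/2]$ gives $\limsup_{\varepsilon\to0}H(\varepsilon)/\log\log(1/\varepsilon)\le r/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} b)]
Assume that $\Delta$ is power bounded for some controller \eqref{eq:controller}.

\emph{Step 1:} Start the loop from the zero state, and add $1$ to the measurement $y_0$. Let $u_*$ be the resulting input, extended by zero to negative times. Then $u_*=d_c$ on $(0,\tau)$ and $u_*(k\tau+\cdot)=\mathcal C\Delta^{k-1}w$ for $k\ge1$. Here $w$ is the closed-loop state at time $\tau$, and $\mathcal C(x,\xi):=C_c\xi+d_cFx$. With $R_\lambda:=R(e^{\tau\lambda},\Delta)$, the Laplace transform of $u_*/\tau$ is
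\[
q(\lambda)=\frac1\tau\int_0^\tau e^{-\lambda s}(d_c+\mathcal CR_\lambda w)(s)\,ds,\qquad\lambda=\alpha+i\omega\in\C_0 .
\]
Since $\|R_\lambda\|\lesssim1/\alpha$, we have $|q(\lambda)|\lesssim1+1/\alpha$, and $q(\alpha)\to0$ as $\alpha\to\infty$.

We show that $q\in\mathcal E$. For $0<\alpha\le1$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\int_a^{a+1}\big(\|R_\lambda y\|^2+\|R_\lambda^*y\|^2\big)d\omega\lesssim\frac{\|y\|^2}\alpha\qquad\forall y\in X\times Z,\ \forall a\in\R .
\end{equation}
Up to a term of size $O(1+\|R_\lambda w\|)$, the derivative $q'(\lambda)$ equals
\[
-e^{\tau\lambda}\int_0^\tau e^{-\lambda s}(\mathcal CR_\lambda^2w)(s)\,ds=-e^{\tau\lambda}\sum_{p=0}^\infty(ia-\lambda)^p\langle R_\lambda w,R_\lambda^*w_p\rangle,
\]
where $w_p:=\mathcal C^*(s\mapsto s^pe^{ias}/p!)$. We have $\|w_p\|\lesssim\tau^p/p!$ uniformly in $a$, and $|ia-\lambda|\le2$ for $\omega\in[a,a+1]$. The claim follows from \eqref{eq:parseval} and the Cauchy--Schwarz inequality.

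\emph{Step 2:} Let $\lambda_n$ be unstable, and let $u$ be the input generated from $(x^0,\xi_0)=(\phi_n,0)$. Its Laplace transform $\hat u$ is holomorphic on $\C_0$. The free motion adds $e^{k\tau\lambda_n}F\phi_n$ to the $k$th measurement. By linearity and time invariance, $u=(F\phi_n)\sum_{k\ge0}e^{k\tau\lambda_n}u_*(\cdot-k\tau)$. Hence
\[
(1-e^{\tau(\lambda_n-\lambda)})\hat u(\lambda)=\tau(F\phi_n)q(\lambda),
\]
first for $\re\lambda>\re\lambda_n$ and then on all of $\C_0$. The sequence
\[
\langle x(k\tau),\psi_n\rangle=e^{k\tau\lambda_n}\Big(1+\langle b,\psi_n\rangle\int_0^{k\tau}e^{-\lambda_ns}u(s)\,ds\Big)
\]
is bounded, so $\langle b,\psi_n\rangle\hat u(\lambda_n)=-1$. It follows that $q(\lambda_n)=0$ and $q'(\lambda_n)=-1/c_n$.

\emph{Step 3:} By Lemma~\ref{lem:closed}, the function $g:=q-S$ belongs to $\mathcal E$ and vanishes at least twice at every unstable eigenvalue. It is not identically zero, since $g(\alpha)\to-1$ as $\alpha\to\infty$. Apply Lemma~\ref{lem:zeros} with $J=[\theta_m,\theta_m+r_m]$ and $\varepsilon=\varepsilon_m$. By \eqref{eq:nm} and \eqref{eq:blockeig},
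\[
1.8r_mn_m\le\frac{r_m}4(7n_m+2)+C\log\frac2{r_m}.
\]
Thus $r_mn_m\lesssim\log(2/r_m)$. For large $m$ this contradicts $r_mn_m\ge1/r_m$.
\end{proof}

\section{Growth of the bit rate}\label{sec:bits}
The lower bound combines Baire's theorem with the volume argument of the data-rate theorem \cite{NE,TM}.

\begin{proof}[Proof of Theorem~\ref{thm:main} c)]
For a bounding controller, $\mathcal B$ is the union of the sets $\mathcal B_M:=\{x^0\in\mathcal B:\sup_t\|x(t)\|\le M\}$, $M=2,3,\dots$. By Baire's theorem, the closure of some $\mathcal B_M$ contains a ball of radius $r\in(0,1]$. Put $c:=2\log(M/r)$.

Let $t>0$ and $\beta(t)<\infty$. Project orthogonally onto the span of the finitely many eigenvectors with $\re\lambda_n\ge c/t$. The points of $\mathcal B_M$ that share one input on $[0,t]$ are mapped into a closed ellipsoid with complex semi-axes $Me^{-t\re\lambda_n}$. So $2^{\beta(t)}$ such ellipsoids cover a ball of radius $r$. Comparing volumes gives
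\[
2^{\beta(t)}\ge\prod_{\re\lambda_n\ge c/t}\Big(\frac rMe^{t\re\lambda_n}\Big)^2\ge e^{tH(c/t)} .
\]
Therefore $\beta(t)/t\ge H(c/t)\to\infty$. For $t=\varepsilon_m^{-2}$ and large $m$, \eqref{eq:blockeig} and \eqref{eq:nm} give $H(c/t)\ge H(\varepsilon_m)\ge0.9r_mn_m\ge0.9m\chi(t)$.
\end{proof}

We turn to Theorem~\ref{thm:upper}. After passing to an equivalent norm whose unit ball contains the original one, we may assume that $(\phi_n)$ is orthonormal. Implied constants below depend only on the system. For $L\in\mathbb N$, define the seminorm
\[
p_L(x):=\sup_{0\le t\le L}\|T(t)x-T_{BF}(t)x\| .
\]

\begin{lemma}\label{lem:partition}
Assume {\rm(A2)} and {\rm(A4)}. As $L\to\infty$, the ball $\mathcal B$ can be partitioned into $\exp(o(L\log\log L))$ sets of $p_L$-diameter $\lesssim(\log L)^{-2}$.
\end{lemma}
\begin{proof}
Put $h:=\log\log L$ and $\kappa:=(\log L)^{-3}$. Fix $\delta>0$, and let $L$ be large depending on $\delta$. Decompose $X=X_1\oplus X_2\oplus X_3$ as follows. The space $X_1$ corresponds to the eigenvalues with $\re\lambda_n\ge h/L$, the space $X_2$ to the remaining ones with $|\lambda_n|\le\delta$, and $X_3$ to all others. By (A2) and Lemma~\ref{lem:closed}~c), $X_1$ is finite-dimensional, and the eigenvalues of $X_3$ satisfy $\re\lambda_n\le-c_\delta$ for some $c_\delta>0$ independent of $L$.

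\emph{Step 1:} On $X_1$ we have $p_L(x)\lesssim\|T(L)x\|$. Apply Lemma~\ref{lem:cover}~a) with $\varepsilon=\kappa$, and note that $\log(1/\kappa)=3h\le3L\re\lambda_n$. The unit ball of $X_1$ is then covered by $\exp(CLH(1/L))$ sets of $p_L$-diameter $\lesssim\kappa$.

\emph{Step 2:} Define $G:X\to L^2(0,L)$ by $Gx:=FT(\cdot)x$, and let $G_j$ be its restriction to $X_j$. Then
\[
\|G_2\|_{\rm HS}^2\le\|f\|^2Le^{2h}=\|f\|^2L(\log L)^2,\qquad\|G_3\|_{\rm HS}^2\le\|f\|^2/(2c_\delta).
\]
Let $d:=\lceil6\delta L\rceil$. For $p\ge d$ we have $(\delta L)^p/p!\le2^{-p}$. Truncating the exponential series therefore approximates $G_2$ within $C\sqrt L\,2^{-d}\le\kappa$ by an operator of rank at most $d$. So at most $d$ singular values $s_k$ of $G_2$ exceed $\kappa$, and by concavity,
\[
\sum_{s_k>\kappa}\log\Big(1+\frac{s_k^2}{\kappa^2}\Big)\le d\log\Big(1+\frac{\|G_2\|_{\rm HS}^2}{d\kappa^2}\Big)\lesssim\delta Lh .
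\]
The corresponding sum for $G_3$ is at most $\kappa^{-2}\|G_3\|^2_{\rm HS}=o(L)$. By Lemma~\ref{lem:cover}~a), the image under $G$ of the unit ball of $X_2\oplus X_3$ is covered by $\exp(C\delta Lh)$ balls of radius $4\kappa$ in $L^2(0,L)$.

\emph{Step 3:} Put $V_tv:=\int_0^tT_{BF}(t-s)bv(s)\,ds$. Then $T_{BF}(t)x-T(t)x=V_tGx$ and $\|V_t\|^2_{\rm HS}\lesssim L$ for $t\le L$. Splitting the integral at the integer part of $t$ gives
\[
\sup_{t\le L}\|V_tv\|\lesssim\max_{k=1,\dots,L}\|V_kv\|+\|v\|_{L^2}.
\]
Apply Lemma~\ref{lem:cover}~b) with $\varepsilon=\log L$. Each ball from Step~2 splits into at most $e^{CL}$ sets of diameter $\lesssim\kappa\log L=(\log L)^{-2}$ for the seminorm on the left.

Taking preimages under $G$ and products with the sets from Step~1, we partition $\mathcal B$ into at most $\exp(CL(H(1/L)+\delta h+1))$ sets of $p_L$-diameter at most $C(\log L)^{-2}$. Here $C$ does not depend on $\delta$. Since $H(1/L)=o(h)$ by Lemma~\ref{lem:closed}~d) and $\delta$ is arbitrary, the lemma follows.
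\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $M:=\sup_t\|T_{BF}(t)\|$. For large $j$, Lemma~\ref{lem:partition} with $L=2^j$ partitions $2M\mathcal B$ into $\exp(o(2^j\log j))$ sets of $p_L$-diameter at most $\eta_j:=C/j^2$. Choose a representative in each set. Fix a large $j_0$ with $\sum_{j\ge j_0}\eta_j\le1$, and put $t_j:=2^j-2^{j_0}$ for $j\ge j_0$.

If $x(t_j)\in2M\mathcal B$, let $z_j$ be the representative of its set, and apply $u(t_j+s):=FT_{BF}(s)z_j$ for $0\le s<2^j$. Then
\[
x(t_j+s)-T_{BF}(s)x(t_j)=\big(T(s)-T_{BF}(s)\big)(x(t_j)-z_j),
\]
which has norm at most $\eta_j$ for $0\le s\le2^j$. As long as the procedure is defined, it follows that
\[
\|x(t)-T_{BF}(t-t_j)x(t_j)\|\le M\sum_{k\ge j}\eta_k\qquad\forall t\ge t_j .
\]
With $j=j_0$, this gives $\|x(t)\|\le2M$, so the procedure continues forever. Letting $t\to\infty$ and then $j\to\infty$, we obtain $x(t)\to0$ from the strong stability of $(T_{BF}(t))_{t\ge0}$. The input on $[0,t]$ is determined by the $z_j$ with $t_j\le t$. Hence
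\[
\beta(t)\le\sum_{t_j\le t}o(2^j\log j)=o(t\log\log t).\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
Without the sector condition, the hypotheses of \cite{W21} guarantee neither a finite bit rate nor a linear time-invariant implementation from samples of $Fx$. They do guarantee an average bit rate of order $o(\log\log t)$, and this is optimal over the class. The example relies on having infinitely many unstable eigenvalues, so it does not settle what happens when (A1) fails only through stable ones. Theorem~\ref{thm:main}~b) also leaves aside time-varying controllers and controllers that sample other functionals of the state, although Theorem~\ref{thm:main}~c) applies to both once their data are quantized.

\end{document}
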